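\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hbu}{\hat{\mathbf{u}}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{3pt}
\title{On the approximation theorem for latent dynamics models:\\ an elementary proof}
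\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of the approximation theorem for \textit{latent dynamics models} (LDMs) due to Farenga, Fresca, Brivio and Manzoni. The theorem bounds the size of an encoder, a dynamics network and a decoder that reproduce a parameterized full order model on all sufficiently fine time grids. Its original proof invokes the theory of neural network approximation in Sobolev spaces. We replace that theory with one inequality for a minimum of finitely many cones, and take as dynamics network a difference quotient, whose integral telescopes. The argument uses only Lipschitz continuity. It recovers the full statement, in the same latent dimension, and also shows that the exponents in the size bounds never need to exceed the number of parameters plus one.
\end{abstract}

\section{Introduction}
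Discretizing a parameterized time-dependent partial differential equation in space produces a large dynamical system, the full order model (FOM), which is expensive to solve for many parameter values. A latent dynamics model replaces it with three operations: {\em (i)} encoding the initial datum in a few coordinates, {\em (ii)} integrating a differential equation for these coordinates, and {\em (iii)} decoding the result. When neural networks carry out these operations, one wants to know how large they must be, and whether the same networks stay accurate as the time step is refined.

Farenga, Fresca, Brivio and Manzoni address both questions in \cite[Theorem 3.5]{FFBM}. Let $N_h$, $n$ and $n_\mu$ be the dimensions of the FOM state, the latent state and the parameter. Under a \textit{perfect embedding assumption}, their theorem provides a dynamics network, a decoder and an encoder with, respectively,
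\begin{equation}\label{eq:original}
O(n\varepsilon^{-(n_\mu+1)}),\qquad O(N_h\varepsilon^{-n}),\qquad O(n\varepsilon^{-N_h})
\end{equation}
active weights, whose error is at most $\varepsilon$ for every parameter and every small enough time step. The proof applies the approximation theorem of G\"uhring and Raslan \cite{GR} three times. That theorem carries most of the work: it is built on approximate partitions of unity, local Taylor polynomials, the Bramble--Hilbert lemma and the emulation of polynomials by networks.

\subsection{Contributions}
We prove the theorem without appealing to any approximation result. The proof rests on two observations:
\begin{itemize}
\item a Lipschitz map $g$ has an explicit network approximant $G$ for which $G(x)$ is close to $g(y)$ whenever $x$ is close to $y$. This \textit{two-point estimate} follows from the triangle inequality and gives accuracy and stability together, so the Lipschitz constant of the learned decoder never has to be controlled;
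\item the latent velocity need not be approximated. It is enough to approximate the latent \textit{trajectory} and to use a difference quotient of the resulting network as the dynamics.
\end{itemize}
With no extra argument, the exponents $n$ and $N_h$ in \eqref{eq:original} become $\min\{n,n_\mu+1\}$ and $\min\{N_h,n_\mu\}$.

After a review of related work, Section \ref{sec:setting} fixes the setting, Section \ref{sec:results} contains the theorem and its proof, and Section \ref{sec:conclusions} concludes. Appendix \ref{app} checks that the usual activation functions are covered.

\subsection{Literature review}
\paragraph{Approximation of latent dynamics.}
The closest work is \cite{FFBM}, from which we take the model, the hypotheses and the treatment of the quadrature error. Tomada, Pichi and Rozza give counterparts of its theorem for encoder-free models \cite[Corollary 2.6]{TPR1} and meshless models \cite[Theorem 3.3]{TPR2}, again passing through the latent velocity. For neural ODEs in the full state space, Farenga and Manzoni \cite{FM} approximate the vector field in $W^{1,\infty}$, drawing on \cite{GR}. Autoencoders coupled with one-step propagators on a given time grid are analyzed in \cite{Weld}.

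\paragraph{Approximation of Lipschitz maps.}
Our tools are known; the contribution lies in how they are combined. The minimum of cones is McShane's extension formula \cite{McShane}. Its use on a finite net to build ReLU networks appears in \cite[Section 3.1]{BJK} and \cite[Section 3.3]{JR}, and Lemma \ref{lem} is a two-point version of that construction. Changing the activation by substituting subnetworks of fixed size is developed in \cite{ZLZ}. That network size can be governed by the intrinsic dimension of the inputs is also well established, see e.g.\ \cite{NI}. Finally, \eqref{eq:telescope} is the classical identity for Steklov averages.

\section{Learnable latent dynamics models}\label{sec:setting}
In this section, we recall the setting of \cite{FFBM}. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

\subsection{Problem formulation}
Let $\cP\subset\R^{n_\mu}$ be compact and set $D=[t_0,T]\times\cP$. The FOM solution $\bu_h\in C^1(D;\R^{N_h})$ satisfies
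\[
\dot\bu_h(t;\bmu)=\bff_h(t,\bu_h(t;\bmu);\bmu),\qquad \bu_h(t_0;\bmu)=\bu_{0,h}(\bmu).
\]
The hypotheses are those of \cite[Definitions 3.1 and 3.4]{FFBM}.

\begin{assumption}[Perfect embedding]\label{ass}
There is $n^*$ such that, for every $n\ge n^*$, there are a latent state $\bu_n\in C^1(D;\R^n)$ and maps $\Psi\in C^1(\R^{N_h};\R^n)$, $\Psi'\in C^1(\R^n;\R^{N_h})$ with
\begin{equation}\label{eq:embedding}
\bu_h(t;\bmu)=\Psi'(\bu_n(t;\bmu)),\qquad \bu_n(t_0;\bmu)=\Psi(\bu_{0,h}(\bmu)),\qquad (t,\bmu)\in D.
\end{equation}
Moreover, $\dot\bu_n=\bff_n(t,\bu_n;\bmu)$ for a field $\bff_n$ that is Lipschitz in time and in the state.
\end{assumption}

In \cite{FFBM} the first identity is stated for $t>t_0$; it extends to $t_0$ by continuity. As in \cite[Section 3.1]{FFBM}, $C^1$ regularity on a compact set is understood to entail Lipschitz continuity there, which is automatic for the restriction of a map that is $C^1$ on a neighborhood. We shall use only \eqref{eq:embedding} and the fact that $\bu_n$, $\Psi'$ and $\Psi$ are Lipschitz on the compact sets
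\[
D,\qquad \cS_n=\bu_n(D),\qquad \cS_0=\bu_{0,h}(\cP),
\]
respectively.

\subsection{Networks and time discretization}
\paragraph{Networks.}
A network is a map $A_J\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_j$ are affine and the activation $\sigma$ acts componentwise. Its \textit{architecture} is the list of its layer widths, and its \textit{active weights} are its nonzero matrix and bias entries. The statement in \cite{FFBM} does not specify $\sigma$. We allow any \textit{admissible} activation, by which we mean a continuous $\sigma$ such that $\min:\R^2\to\R$ is a locally uniform limit of networks of one fixed architecture. The ReLU $\rho(a)=\max\{a,0\}$ is admissible, since
\begin{equation}\label{eq:min}
\min\{a,b\}=\rho(a)-\rho(-a)-\rho(a-b).
\end{equation}
So is the ELU, for which $|\sigma(\lambda a)/\lambda-\rho(a)|\le1/\lambda$ when $\lambda>0$. For $\tanh$ and the other usual choices, see Appendix \ref{app}.

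\paragraph{Quadrature.}
Given $\Dt>0$, let $t_k=t_0+k\Dt\le T$, $k=1,\ldots,N_\Dt$. Integrals over $[t_0,t_k]$ are replaced by finite sums
\[
Q_k\bF(\bmu)=\Dt\sum_j w_j\bF(s_j;\bmu),
\]
whose weights and nodes may depend on $k$ and $\Dt$; in \cite{FFBM}, $j$ runs from $0$ to $k$. As in part (iv) of the original proof, the scheme is required to be \textit{convergent}: for every network $\bF$,
\begin{equation}\label{eq:quad}
\max_{k}\ \sup_{\bmu\in\cP}\ \Big\|Q_k\bF(\bmu)-\int_{t_0}^{t_k}\bF(s;\bmu)\,ds\Big\|\longrightarrow0\qquad\text{as }\Dt\to0.
\end{equation}
By uniform continuity of $\bF$ on compact sets, this holds for every composite rule that is exact on constants, hence for every consistent Runge--Kutta scheme.

\section{Approximation results}\label{sec:results}
We first construct a network for a generic Lipschitz map, and then apply the construction to $\bu_n$, $\Psi'$ and $\Psi$.

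\subsection{A two-point estimate}
Let $K\subset\R^d$ be compact and nonempty. A \textit{$\delta$-net} is a set $X\subset K$ such that every point of $K$ lies within $|\cdot|_\infty$-distance $\delta$ of a point of $X$, and $\cN(K,\delta)$ is the least size of such a set. Picking one point of $K$ in each cell of a grid of side $\delta$ that meets $K$ gives
\begin{equation}\label{eq:net}
\cN(K,\delta)\le(1+\operatorname{diam}_\infty(K)/\delta)^d .
\end{equation}
For $g:K\to\R^m$ we set $\Lip(g)=\|(L_1,\ldots,L_m)\|$, where $L_i$ is the Lipschitz constant of the component $g_i$ with respect to $|\cdot|_\infty$.

\begin{lemma}\label{lem}
Let $\sigma$ be admissible, let $L,\delta>0$, and let $g:K\to\R^m$ satisfy $\Lip(g)\le L$. There is a network $G:\R^d\to\R^m$ with at most $C_\sigma(d+m)\,\cN(K,\delta)$ active weights, where $C_\sigma$ depends only on $\sigma$, such that
\begin{equation}\label{eq:twopoint}
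\|G(x)-g(y)\|\le L\,(\|x-y\|+3\delta)\qquad\text{for all } y\in K,\ x\in\R^d\text{ with }\|x-y\|\le1.
\end{equation}
\end{lemma}

\begin{proof}
Take a $\delta$-net $X$ with $M=\cN(K,\delta)$ points and define
\[
G^*_i(x)=\min_{p\in X}\big\{g_i(p)+L_i|x-p|_\infty\big\},\qquad i=1,\ldots,m.
\]
Fix $y\in K$. By the triangle inequality, every term of the minimum is at least $g_i(y)-L_i|x-y|_\infty$, and a term with $|p-y|_\infty\le\delta$ is at most $g_i(y)+L_i(|x-y|_\infty+2\delta)$. Hence $\|G^*(x)-g(y)\|\le L(\|x-y\|+2\delta)$.

It remains to turn $G^*$ into a network. A minimum of $q$ numbers is computed by a complete binary tree of fewer than $2q$ gates $\min\{a,b\}$, after repeating entries to reach a power of two. We use $M$ trees to compute the numbers $-|x-p|_\infty=\min_{j,\pm}\{\pm(x_j-p_j)\}$, followed by $m$ trees to compute the $G_i^*$. This is a layered circuit with fewer than $(4d+2m)M$ gates, in which each gate argument and each output is an affine function of one number from the previous layer. Replace every gate by a network of the fixed architecture that approximates $\min$, and merge consecutive affine maps. Each gate and each output then costs a bounded number of weights, whatever the accuracy. Locally uniform convergence of continuous maps is preserved by composition, so an accurate enough replacement gives $\|G-G^*\|\le L\delta$ at all points within distance $1$ of $K$.
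\end{proof}

\subsection{Error estimate}
The next statement contains \cite[Theorem 3.5]{FFBM}, since its exponents are at most those in \eqref{eq:original}. The symbol $O(\cdot)$ refers to $\varepsilon\to0$ for a fixed problem; explicit bounds are given in \eqref{eq:count}.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold. Fix any $n\ge n^*$, an admissible activation and a convergent quadrature scheme. For every $\varepsilon>0$ there are
\begin{itemize}
\item a dynamics network $\bF_{n,\theta}:\R^{1+n_\mu}\to\R^n$ with $O(n\,\varepsilon^{-(n_\mu+1)})$ active weights,
\item a decoder $\Psi'_{n,\theta}:\R^n\to\R^{N_h}$ with $O(N_h\,\varepsilon^{-\min\{n,\,n_\mu+1\}})$ active weights,
\item an encoder $\Psi_{n,\theta}:\R^{N_h}\to\R^n$ with $O(n\,\varepsilon^{-\min\{N_h,\,n_\mu\}})$ active weights,
\end{itemize}
and a threshold $\Dt^*=\Dt^*(\varepsilon;\bF_{n,\theta})>0$, such that
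\[
\hbu_h^k(\bmu)=\Psi'_{n,\theta}(\hbu_n^k(\bmu)),\qquad
\hbu_n^k(\bmu)=\Psi_{n,\theta}(\bu_{0,h}(\bmu))+\Dt\sum_j w_j\bF_{n,\theta}(s_j;\bmu)
\]
satisfies
\begin{equation}\label{eq:goal}
\max_{1\le k\le N_\Dt}\|\bu_h(t_k;\bmu)-\hbu_h^k(\bmu)\|\le\varepsilon\qquad\text{for all }\Dt\le\Dt^*,\ \bmu\in\cP.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Let $L\ge1$ bound $\Lip(\bu_n)$, $\Lip(\Psi'|_{\cS_n})$ and $\Lip(\Psi|_{\cS_0})$, and set $\delta=\varepsilon/(15L^2)$. We proceed in three steps.
\begin{itemize}
\item[(i)] \textit{Choice of the networks}\\
Apply Lemma \ref{lem} to $\bu_n$, $\Psi'|_{\cS_n}$ and $\Psi|_{\cS_0}$, and call the resulting networks $\bU$, $\Psi'_{n,\theta}$ and $\Psi_{n,\theta}$. Define
\[
\bF_{n,\theta}(t;\bmu)=\frac{\bU(t+\delta;\bmu)-\bU(t;\bmu)}{\delta},
\]
and choose $\Dt^*$ so that the quadrature error \eqref{eq:quad} of $\bF_{n,\theta}$ is at most $L\delta$ for all $\Dt\le\Dt^*$.

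\item[(ii)] \textit{Error bound}\\
Fix $\Dt\le\Dt^*$, $k$ and $\bmu$, and omit $\bmu$ from the notation. The integral of the difference quotient telescopes:
\begin{equation}\label{eq:telescope}
\int_{t_0}^{t_k}\bF_{n,\theta}(s)\,ds=\frac1\delta\int_0^\delta\big[\bU(t_k+r)-\bU(t_0+r)\big]\,dr .
\end{equation}
Since $\bu_n(t_0)=\Psi(\bu_{0,h})$, it follows that
\begin{align*}
\hbu_n^k-\bu_n(t_k)={}&\big[\Psi_{n,\theta}(\bu_{0,h})-\Psi(\bu_{0,h})\big]
+\Big[Q_k\bF_{n,\theta}-\int_{t_0}^{t_k}\bF_{n,\theta}(s)\,ds\Big]\\
&+\frac1\delta\int_0^\delta\big[\bU(t_k+r)-\bu_n(t_k)\big]dr
-\frac1\delta\int_0^\delta\big[\bU(t_0+r)-\bu_n(t_0)\big]dr .
\end{align*}
By \eqref{eq:twopoint}, which allows $t_k+r>T$, and by the choice of $\Dt^*$, the four terms have norms at most $3L\delta$, $L\delta$, $4L\delta$ and $4L\delta$. Thus $\|\hbu_n^k-\bu_n(t_k)\|\le12L\delta\le1$. Applying \eqref{eq:twopoint} to the decoder, we obtain
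\[
\|\hbu_h^k-\bu_h(t_k)\|=\|\Psi'_{n,\theta}(\hbu_n^k)-\Psi'(\bu_n(t_k))\|\le L(12L\delta+3\delta)\le15L^2\delta=\varepsilon .
\]

\item[(iii)] \textit{Number of active weights}\\
Let $R=\operatorname{diam}_\infty(D)$. In the maximum norm, $\bu_n$ and $\bu_{0,h}=\Psi'\circ\bu_n(t_0;\cdot)$ are $L^2$-Lipschitz. Hence $\cS_n$ and $\cS_0$ have diameter at most $L^2R$, and the images of $(\delta/L^2)$-nets of $D$ and $\cP$ are $\delta$-nets of $\cS_n$ and $\cS_0$. We may therefore use \eqref{eq:net} on either the image or the domain. Each of $\bU$, $\Psi'_{n,\theta}$, $\Psi_{n,\theta}$ thus has at most
\begin{equation}\label{eq:count}
C_\sigma(d+m)\,\big(1+15L^4R/\varepsilon\big)^{q}
\end{equation}
active weights, where $d$ and $m$ are its input and output dimensions and $q=n_\mu+1$, $\min\{n,n_\mu+1\}$, $\min\{N_h,n_\mu\}$, respectively. Finally, $\bF_{n,\theta}$ consists of two parallel copies of $\bU$, and the shift by $\delta$ adds at most one bias for each active weight attached to $t$. So it has at most three times as many active weights as $\bU$.\qedhere
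\end{itemize}
\end{proof}

\begin{remark}[\textit{Steps that are no longer needed}]
Besides the appeal to \cite{GR}, two delicate steps of the original proof disappear. The first is the normalization of the learned decoder to be $1$-Lipschitz. It rescales the latent tolerances, so preserving \eqref{eq:original} requires a Lipschitz bound on that decoder which is uniform in $\varepsilon$.

The second is the use of $\dot\bu_n\in W^{1,\infty}(D;\R^n)$, which is more than Assumption \ref{ass} provides. For example, take $D=[0,1]^2$, $\Psi'(z)=z\mathbf{e}_1$, $\Psi(x)=x_1$ and $\bu_h=u_n\mathbf{e}_1$, where $u_n(t;\mu)=\mu^4\sin(t/\mu^2)$ and $u_n(t;0)=0$. Then $u_n$ is $C^1$, and $f_n=\dot u_n=\mu^2\cos(t/\mu^2)$ is independent of the state and $1$-Lipschitz in $t$. However, $\partial_\mu\dot u_n=2\mu\cos(t/\mu^2)+(2t/\mu)\sin(t/\mu^2)$ is unbounded. The proof above covers this case.
\end{remark}

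\begin{remark}[\textit{Size of the encoder}]
To avoid the exponent $N_h$, \cite[Remark 3.6]{FFBM} suggests replacing the encoder with a network that takes $\bmu$ as input. Theorem \ref{thm} attains the same exponent $n_\mu$ with an encoder that sees only the initial datum.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The approximation theorem for LDMs follows from one estimate for a minimum of cones, applied to the latent trajectory, the decoder and the encoder, together with one telescoping integral. Neither Sobolev approximation theory nor the regularity of the latent vector field plays a role. The networks built here have depth $O(\log(1/\varepsilon))$, and we do not bound the magnitude of their weights, whereas those of \cite{GR} have constant depth and encodable weights. Neither property is part of the statement in \cite{FFBM}. We do not claim that the exponents are optimal.

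\appendix
\section{Additional proofs}\label{app}
This appendix is not needed for the ReLU or the ELU. It records, by standard arguments (cf.\ \cite{ZLZ}), that the other usual activations are admissible. Case (a) includes the leaky ReLU, softplus, GELU and swish. Case (b) includes $\tanh$, the sigmoid, $\arctan$, softsign and the powers $\rho^j$ with integer $j\ge2$.

\begin{proposition}
A continuous $\sigma:\R\to\R$ is admissible in each of the following cases:
\begin{itemize}
\item[(a)] $\sigma(x)/x$ has distinct finite limits $A$ at $-\infty$ and $B$ at $+\infty$;
\item[(b)] $\sigma$ is $C^2$ near a point $x_0$ with $\sigma''(x_0)\ne0$, and $\Delta^j\sigma$ has distinct finite limits at $\pm\infty$ for some $j\ge0$, where $\Delta\sigma(x)=\sigma(x+1)-\sigma(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
All limits below are locally uniform. By a diagonal argument, it suffices to approximate $\min$ on each compact set with one fixed architecture.

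(a) The continuous function $\sigma(x)+\sigma(-x)-(B-A)|x|$ is $o(|x|)$ at infinity, so
\[
\frac{\sigma(\lambda a)+\sigma(-\lambda a)}{\lambda(B-A)}\to|a|\qquad\text{as }\lambda\to\infty.
\]
Now use the identity $2\min\{a,b\}=|a+b+c|-c-|a-b|$, valid for $|a+b|\le c$.

(b) An affine function $S$ of $\Delta^j\sigma$ has limits $0$ at $-\infty$ and $1$ at $+\infty$. Since $S$ is bounded, $aS(\lambda a)\to\rho(a)$ as $\lambda\to\infty$. Choose $x_1$ near $x_0$ with $\sigma'(x_1)\ne0$. By Taylor's formula, as $\eta\to0$,
\[
\frac{\sigma(x_1+\eta a)-\sigma(x_1)}{\eta\,\sigma'(x_1)}\to a,\qquad
\frac{\sigma(x_0+\eta a+\eta b)-\sigma(x_0+\eta a)-\sigma(x_0+\eta b)+\sigma(x_0)}{\eta^2\,\sigma''(x_0)}\to ab .
\]
Thus a hidden layer of $j+2$ neurons approximates the pair $(a,S(\lambda a))$, and a second hidden layer of three neurons approximates its product. This approximates $\rho$ with a fixed architecture, and \eqref{eq:min} completes the proof.
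\end{proof}

\end{document}
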